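\documentclass[12pt,twoside]{article}
\usepackage{latexsym,amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\vspace{-1ex}
\begin{quote}\small}{\par\end{quote}\vskip 1ex}
\newcommand{\qed}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\newcommand{\eoe}{\hspace*{\fill}$\diamondsuit$}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\bf E}}
\newcommand{\uP}{{\overline\P}}
\newcommand{\lP}{{\underline\P}}
\newcommand{\uE}{{\overline\E}}
\newcommand{\lE}{{\underline\E}}
\newcommand{\giv}{\,|\,}
\newcommand{\X}{{\mathcal X}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\s}{{\mathbf s}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Dir}{Dir}

\begin{document}

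\title{\vspace{-4ex}\bf\Large\hrule height5pt \vskip 4mm
Exact Limits of Learning about a Categorical Latent Variable
from Near-Ignorance Sets of Priors
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference about the chances of a categorical latent variable
when prior beliefs are given by a set of probability densities.
Piatti, Zaffalon, Trojani and Hutter proved that a vacuous prior upper
expectation stays vacuous if the likelihood is positive at all the
maximizers of the function of interest. We replace this sufficient
condition by exact results. For arbitrary sets of priors, we give a
sharp quantitative version and a converse. For representation
invariant sets, we show that positivity at a single point of a
maximizing face of the simplex is enough, and that this condition
cannot be weakened. We then determine how much imprecision must
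survive an unlimited amount of data, for every continuous function and
every known identifiable observational process. Under representation
invariance the answer is given by the Kullback--Leibler projections of
the true chances on the faces that no observation can refute, and the
imprecise Dirichlet model attains it. Without invariance, a different
model is optimal, and it is consistent in problems where no invariant
model is. Finally, we find the sample sizes at which learning starts
when near-ignorance is slightly relaxed.
\end{abstract}

\begin{keywords}
Near-ignorance; Latent variables; Representation invariance;
Imprecise Dirichlet model; Posterior consistency.
\end{keywords}

\newpage
\section{Introduction}\label{sec:intro}

A subject who knows almost nothing about a random process would like
her prior beliefs to express this fact, and would also like enough
data to lead her to the truth. In Walley's theory, where beliefs are
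sets of probability distributions, the usual compromise between the
two wishes is \emph{near-ignorance} \cite{Walley1991}: prior
expectations are as imprecise as possible for some functions of the
unknown parameter, though not for all. The best known instance is the
\emph{imprecise Dirichlet model} (IDM) for categorical data
\cite{Walley1996,Bernard2005}. When the categories are observed
without error, its lower and upper probabilities converge to the true
chances.

The compromise can fail when the categorical variable is
\emph{latent}. Piatti, Zaffalon and Trojani \cite{Piatti2005}
discovered this for the IDM. Piatti, Zaffalon, Trojani and Hutter
\cite[Theorem~2]{Piatti2009} then proved, for any set of priors, that
a vacuous upper expectation of a continuous function $f$ is unchanged
by the data if the likelihood is positive, and locally continuous, at
every maximizer of $f$. They also characterized the vacuous
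predictions of the IDM for the next outcome, when the observations are
categorical \cite[Theorem~7]{Piatti2009}.\footnote{We refer to the
numbering of the arXiv version of \cite{Piatti2009}.}

Subsequent work has mainly changed the model. Benavoli and Zaffalon
\cite{Benavoli2011} considered conjugate priors in one-parameter
exponential families, and gave a necessary and sufficient condition,
on the support of the priors, for near-ignorance to be compatible with
learning from imperfect observations. Moral \cite{Moral2012} and
Masegosa and Moral \cite{Masegosa2014} argued that learning calls for
priors more informative than the IDM, at the price of Walley's
\emph{representation invariance principle}, by which inferences should
not depend on how categories are pooled or split. The consequences of
that principle for perfect observations were developed by de Cooman,
Miranda and Quaeghebeur \cite{DeCooman2009} and by de Cooman, De Bock
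and Diniz \cite{DeCooman2015}.

Two questions remain about general sets of priors. First, many
instruments rule out some categories without revealing the true one.
The likelihood then has zeros, and the positivity condition may fail.
What is learned in that case? Second, a posterior interval can be
non-vacuous and yet never shrink to a point. How much imprecision is
unavoidable in the long run, and which sets of priors keep no more
than that?

We answer these questions in Section~\ref{sec:limits}. We begin with
an elementary sharpening of the theorem of Piatti et al., which gives
the exact factor by which data can amplify a small departure from
vacuity, together with a converse (Theorem~\ref{thm:general}). Next we
prove a much stronger obstruction for representation invariant sets:
it is enough that $f$ be maximal on one face of the simplex on which
the likelihood is not identically zero (Theorem~\ref{thm:face}). In
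particular, such a set never gives positive lower probability to an
event for the next outcome, unless some observation has established
with certainty that the event occurred before.

Our main results are Theorems~\ref{thm:main} and~\ref{thm:free}, which
give the smallest possible limit of the posterior intervals, with and
without invariance. With invariance, the limit is spanned by finitely
many Kullback--Leibler projections of the true chances, and the IDM
attains it. Without invariance, all the projections except the
vertices can be removed. It follows that identifiable observational
processes fall into three classes: those for which no near-ignorance
set is consistent, those for which some are but no invariant one is,
and those for which the IDM is consistent. For a single prior,
convergence to a Kullback--Leibler projection is due to Berk
\cite{Berk1966}. What has to be added is that invariance forces all
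the projections to appear, and that the IDM produces nothing else,
uniformly over priors that are arbitrarily close to degenerate.

In Section~\ref{sec:relax} we examine the remedy proposed, on
experimental grounds, in the conclusions of \cite{Piatti2009}, which
is to keep the priors at a distance $\eta$ from the degenerate ones.
We show that learning then occurs in sharp steps, at sample sizes that
are explicit multiples of $\log(1/\eta)$. All proofs are in the
appendices.

\section{Latent categories and their observation}\label{sec:latent}

We adopt the setting of \cite{Piatti2009}. The latent variables
$X_1,X_2,\ldots$ take values in $\X=\{1,\ldots,k\}$, $k\geq2$. They
are independent and identically distributed given their vector of
chances, which lies in the simplex
\[
 \Theta:=\Big\{\vt\in[0,1]^k : \sum_j\vt_j=1\Big\}.
\]
We write $\theta$ for the chances regarded as a random vector,
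$\Theta^\circ$ for the set of vectors in $\Theta$ with positive
coordinates, $\supp\vt:=\{j:\vt_j>0\}$, and $\|\cdot\|$ for the
Euclidean norm. A nonempty $A\subseteq\X$ defines the \emph{face}
$\Theta_A:=\{\vt\in\Theta:\supp\vt\subseteq A\}$. The vertices and
$\Theta$ itself count as faces.

In place of $X_i$ we see a \emph{manifest} variable $S_i$, with values
in an arbitrary measurable space. Given the chances and the latent
variables, the $S_i$ are independent, and $S_i$ has a known finite
density $\lambda_j$, with respect to a fixed measure $\nu$, when
$X_i=j$. These densities form the \emph{observational
process}.\footnote{In Sections~\ref{sec:general} and~\ref{sec:faces}
the densities may also depend on $i$, with no change in the proofs.}
For $u\in[0,\infty)^k$ and $A\subseteq\X$, put
$\lambda_u:=\sum_ju_j\lambda_j$ and
$\lambda_A:=\sum_{j\in A}\lambda_j$. A dataset
$\s=(s_1,\ldots,s_n)$, $n\geq1$, has likelihood
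\[
 L(\vt):=\prod_{i=1}^n\lambda_\vt(s_i).
\]
The categories \emph{compatible} with an observation $s$ are the
elements of $C(s):=\{j:\lambda_j(s)>0\}$. We consider only possible
data, for which each $C(s_i)$ is nonempty. Note that
\begin{equation}\label{eq:support}
 L(\vt)>0\quad\Longleftrightarrow\quad
 \supp\vt\cap C(s_i)\neq\emptyset\ \text{ for all } i.
\end{equation}

\begin{exmp}\label{ex:tests}\rm
A \emph{binary test} for a disease, with positive probabilities of
both kinds of error, has $C(s)=\X$ for both results. Suppose instead
that a patient has exactly one of three diseases, and that an
\emph{elimination test} names at random one of the two diseases that
the patient does not have. Then $\lambda_j(h)=1/2$ for $h\neq j$ and
$\lambda_j(j)=0$, so $C(h)=\X\setminus\{h\}$. Every result excludes a
disease, and no result identifies one.\eoe
\end{exmp}

\section{Near-ignorance and representation invariance}\label{sec:priors}

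A \emph{set of priors} $\M$ is a nonempty set of probability densities
on $\Theta$. We identify a density with its measure and write
$\mu(f):=\int f\,d\mu$. For continuous $f$, the prior and posterior
upper expectations are
\[
 \uE(f):=\sup_{p\in\M}p(f),\qquad
 \uE(f\giv\s):=\sup_{p\in\M}\frac{p(fL)}{p(L)}.
\]
The denominators are positive by (\ref{eq:support}). Neither quantity
changes if $\M$ is replaced by its closed convex hull in $L^1$, so we
need not require closedness or convexity. Lower expectations are given
by $\lE(f)=-\uE(-f)$, and each of our statements on upper expectations
has a counterpart for them.

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$. We say
that $\M$ is \emph{vacuous for} $f$ if $\lE(f)=f_{\min}$ and
$\uE(f)=f_{\max}$. We call $\M$ a \emph{near-ignorance set} if it is
vacuous for every coordinate $\vt_j$. We call it \emph{non-dogmatic}
if every nonempty open subset of $\Theta$ has positive probability
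under some $p\in\M$. A set without this property excludes a region of
chances whatever the data.

Near-ignorance makes prior beliefs about a single outcome independent
of the chosen list of categories. Representation invariance
\cite{Walley1996} asks the same of beliefs about the chances, and we
use only its prior version. Let $\Theta(Y)$ be the simplex over a
finite nonempty set $Y$. A surjection $\rho:Y\to Y'$ pools categories,
and induces the map $\hat\rho:\Theta(Y)\to\Theta(Y')$ with
$\hat\rho(\vt)_{y'}:=\sum_{y:\rho(y)=y'}\vt_y$. We call $\M$
\emph{representation invariant}, or just \emph{invariant}, if it is
the member $\M_\X$ of a family of sets of priors $\M_Y$, one on each
$\Theta(Y)$, such that
\begin{equation}\label{eq:rip}
 \uE_Y(f\circ\hat\rho)=\uE_{Y'}(f)
\end{equation}
for every surjection $\rho:Y\to Y'$ and every continuous $f$ on
$\Theta(Y')$.\footnote{When $|Y|=1$, the only prior is the point
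mass.} Invariant sets are near-ignorance sets; see
\cite{DeCooman2009,DeCooman2015}, or Lemma~\ref{lem:faces} below.

Write $\Dir(\alpha)$ for the Dirichlet distribution, whose density is
proportional to $\prod_j\vt_j^{\alpha_j-1}$. For a fixed $\sigma>0$,
the IDM is the set $\{\Dir(\sigma t):t\in\Theta^\circ\}$. It is
non-dogmatic, and it is invariant because pooling categories adds the
corresponding Dirichlet parameters. Other invariant sets are obtained,
for instance, by letting $\sigma$ vary in a set or by averaging over
$\sigma$. Our results on invariant sets assume no parametric form.

\section{Exact limits of learning}\label{sec:limits}

We first fix a dataset, and consider arbitrary sets of priors in
Section~\ref{sec:general} and invariant ones in
Section~\ref{sec:faces}. In Section~\ref{sec:long} we let the sample
size grow.

\subsection{Parametric inference with arbitrary sets of priors}
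\label{sec:general}

Let $f$ be continuous and nonconstant, with set of maximizers $M$. For
$\delta\geq0$, put
\[
 \ell(\delta):=\inf\{L(\vt):f(\vt)\geq f_{\max}-\delta\},\qquad
 L^+:=\sup_{\Theta\setminus M}L.
\]
The most that can be learned, starting within $\eta\geq0$ of vacuity,
is
\[
 \omega(\eta):=\sup\big\{f_{\max}-\uE(f\giv\s):
 \M\text{ satisfies }\uE(f)\geq f_{\max}-\eta\big\}.
\]
In this notation, \cite[Theorem~2]{Piatti2009} says that $\ell(0)>0$
implies $\omega(0)=0$.

\begin{thm}\label{thm:general}
Let $\s$ and $f$ be as above.
\begin{enumerate}
\item If $\ell(0)>0$, then $\ell(\delta)>0$ for all small $\delta>0$,
and for such $\delta$,
\begin{equation}\label{eq:modulus}
 \omega(\eta)\leq\frac{\eta\,L^+}{(1-\eta/\delta)\,\ell(\delta)}
 \qquad(0\leq\eta<\delta).
\end{equation}
Moreover, $\omega(\eta)/\eta\to L^+/\ell(0)$ as $\eta\downarrow0$.
\item If $\ell(0)=0$, then $\omega(0)=f_{\max}-f_{\min}$.
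\end{enumerate}
\end{thm}

Inequality (\ref{eq:modulus}) holds for any bounded measurable
likelihood with $\ell(\delta)>0$, so its case $\eta=0$ recovers the
earlier theorem. The second statement shows that the positivity
condition cannot be weakened as long as nothing else is assumed about
the priors.

\subsection{Invariant sets and predictive probabilities}\label{sec:faces}

Under invariance, zeros of the likelihood are much less helpful.

\begin{thm}\label{thm:face}
Let $\s$ be given and let $f$ be continuous. The following statements
are equivalent.
\begin{enumerate}
\item $\uE(f\giv\s)=f_{\max}$ for every invariant set of priors.
\item $\uE(f\giv\s)=f_{\max}$ for the IDM.
\item There is a face on which $f$ is identically $f_{\max}$ and $L$
is not identically zero.
\end{enumerate}
\end{thm}

Thus, when $M$ is a union of faces, positivity of the likelihood at
\emph{one} maximizer does what positivity at \emph{all} maximizers
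does in \cite{Piatti2009}. This covers every linear function of the
chances, and also the lower probability of every future sequence.

\begin{cor}\label{cor:predictive}
Let $\s$ be given and let $\M$ be invariant.
\begin{enumerate}
\item For a nonempty $B\subsetneq\X$, $\lP(X_{n+1}\in B\giv\s)>0$ only
if $C(s_i)\subseteq B$ for some $i$.
\item $\lP(X_{n+1}=j_1,\ldots,X_{n+m}=j_m\giv\s)>0$ only if for each
$r\leq m$ there is an $i$ with $C(s_i)=\{j_r\}$.
\end{enumerate}
For the IDM, both conditions are also sufficient.
\end{cor}

Taking for $B$ a singleton or its complement, and for $\M$ the IDM,
gives \cite[Theorem~7]{Piatti2009}. The corollary shows that the
obstruction found there belongs to every invariant model, with any
kind of manifest variable. For perfect observations, its first
statement reduces to the known fact that invariant models give lower
probability zero to events not yet observed \cite{DeCooman2009}.

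\begin{exmp}\label{ex:elim}\rm
Suppose that all three results of the elimination test have occurred.
The likelihood vanishes at each vertex, hence at a maximizer and at a
minimizer of each $\vt_j$. The positivity condition of
\cite{Piatti2009} therefore fails. Nevertheless,
$\lP(X_{n+1}=j\giv\s)=0$ for each disease $j$ and every invariant set
of priors, however many patients are tested.\eoe
\end{exmp}

\subsection{Learning from an unlimited amount of data}\label{sec:long}

From now on we make two assumptions. The process is
\emph{identifiable}, that is, $\lambda_1,\ldots,\lambda_k$ are
linearly independent in $L^1(\nu)$. The data
$\s_n=(S_1,\ldots,S_n)$ are generated with true chances
$\vt^*\in\Theta^\circ$. We write $\P^*$ and $\E^*$ for the true
probability and expectation, and $S$ for a generic observation.

Call $A\subseteq\X$ \emph{refutable} if
$\P^*(C(S)\cap A=\emptyset)>0$, and \emph{irrefutable} otherwise. Use
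the same words for a point of $\Theta$ according to its support. These
notions do not depend on $\vt^*$. Define the Kullback--Leibler
divergence
\[
 D(\vt):=\E^*\log\frac{\lambda_{\vt^*}(S)}{\lambda_\vt(S)}\in[0,\infty].
\]
For irrefutable $A$, the \emph{projection} $\vt^A$ is the minimizer on
$\Theta_A$ of
\[
 D_A(\vt):=\E^*\log\frac{\lambda_A(S)}{\lambda_\vt(S)}\in[0,\infty].
\]
It exists and is unique (Lemma~\ref{lem:proj}). It is the minimizer of
$D$ on $\Theta_A$ whenever $D$ is finite somewhere on that face; using
$D_A$ spares us any integrability assumption. The finite set
\[
 K:=\{\vt^A:A\text{ irrefutable}\}
\]
contains $\vt^\X=\vt^*$.

\begin{thm}\label{thm:main}
Almost surely, the following statements hold for every continuous $f$.
\begin{enumerate}
\item For every non-dogmatic invariant set of priors,
\[
 \liminf_{n\to\infty}\uE(f\giv\s_n)\geq\max_{z\in K}f(z).
\]
\item For the IDM, with any $\sigma>0$,
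\[
 \lim_{n\to\infty}\uE(f\giv\s_n)=\max_{z\in K}f(z).
\]
\end{enumerate}
\end{thm}

So the interval $[\min_Kf,\max_Kf]$ is exactly the imprecision that
invariance imposes, and no non-dogmatic invariant model is
asymptotically more precise than the IDM. The theorem does not assume
that $f$ has vacuous prior expectations. It therefore adds to
\cite{Piatti2009} even when the likelihood is positive everywhere. In
that case all faces are irrefutable, and we obtain the limits for
functions such as $\vt_1\vt_2$ or the entropy, whose upper
expectations in the IDM are not vacuous.

We now drop invariance. Let $Z\subseteq\Theta$ be nonempty and closed.
Say that $\M$ is \emph{ignorant at} $Z$ if $\uE(h)=h_{\max}$ for every
continuous $h$ that has a maximizer in $Z$. The near-ignorance sets
are exactly the sets that are ignorant at the set of vertices
(Lemma~\ref{lem:closure}). Define
\[
 \N_Z:=\{p_{z,\eps}:z\in Z,\ 0<\eps\leq1\},\qquad
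 p_{z,\eps}(\vt)\propto(\eps+\|\vt-z\|)^{-k}.
\]
This set does not depend on the observational process. Let $H_Z$ be
the closure of $\{\vt^*\}\cup\{z\in Z:z\text{ irrefutable}\}$.

\begin{thm}\label{thm:free}
The set $\N_Z$ is non-dogmatic and ignorant at $Z$. Almost surely, the
following statements hold for every continuous $f$.
\begin{enumerate}
\item For every non-dogmatic set of priors that is ignorant at $Z$,
\[
 \liminf_{n\to\infty}\uE(f\giv\s_n)\geq\max_{z\in H_Z}f(z).
\]
\item For $\N_Z$,
\[
 \lim_{n\to\infty}\uE(f\giv\s_n)=\max_{z\in H_Z}f(z).
\]
\end{enumerate}
\end{thm}

Call a set of priors \emph{consistent} if, for every
$\vt^*\in\Theta^\circ$, almost surely $\uE(f\giv\s_n)$ and
$\lE(f\giv\s_n)$ tend to $f(\vt^*)$ for all continuous $f$. We can now
say precisely about which functions a subject can afford to be
ignorant.

\begin{cor}\label{cor:family}
Let $\mathcal F$ be a nonempty family of nonconstant continuous
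functions. There is a consistent set of priors that is vacuous for all
$f\in\mathcal F$ if and only if each $f\in\mathcal F$ has a refutable
maximizer and a refutable minimizer.
\end{cor}

Say that category $j$ \emph{can be excluded} if
$\P^*(j\notin C(S))>0$, and that it \emph{can be recognized} if
$\P^*(C(S)=\{j\})>0$.

\begin{cor}\label{cor:three}
Exactly one of the following cases occurs.
\begin{enumerate}
\item Some category cannot be excluded. Then no near-ignorance set is
consistent.
\item Every category can be excluded, but some category cannot be
recognized. Then there is a consistent near-ignorance set that is
symmetric in the categories, but no invariant set is consistent.
\item Every category can be recognized. Then the IDM is consistent.
\end{enumerate}
\end{cor}

\begin{exmp}\label{ex:elim2}\rm
The binary test belongs to the first case, and the elimination test to
the second. For the latter, the irrefutable sets are $\X$ and the
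three pairs. The projection on the face $\{i,j\}$ maximizes
$(1-\vt_j^*)\log\vt_i+(1-\vt_i^*)\log\vt_j$, so its $i$-th coordinate
is $(1-\vt_j^*)/(2-\vt_i^*-\vt_j^*)$. If $\vt^*=(0.5,0.3,0.2)$, then
\[
 K=\Big\{\vt^*,\ \big(\tfrac7{12},\tfrac5{12},0\big),\
 \big(\tfrac8{13},0,\tfrac5{13}\big),\
 \big(0,\tfrac8{15},\tfrac7{15}\big)\Big\}.
\]
The predictive intervals of the IDM for the three diseases tend to
$[0,8/13]$, $[0,8/15]$ and $[0,7/15]$. If $Z$ is the set of vertices,
the intervals of $\N_Z$ also start from $[0,1]$, but they shrink to
the points $0.5$, $0.3$ and $0.2$.

The second case also contains a familiar kind of measurement error.
Take $k\geq4$ ordered grades. Suppose that a grade is read correctly
with probability above $1/2$, is mistaken for each adjacent grade with
positive probability, and is never mistaken for any other. The process
is identifiable by diagonal dominance. Every grade can be excluded and
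none can be recognized, however rare the mistakes are.\eoe
\end{exmp}

\section{On relaxing near-ignorance}\label{sec:relax}

Suppose that the subject stops at a small distance $\eta$ from
near-ignorance. To find out how many observations she needs, we let
$\eta$ depend on the sample size. We keep the assumptions of
Section~\ref{sec:long}, and take $\eta_n\in(0,1/k]$ such that
\[
 \frac1n\log\frac1{\eta_n}\longrightarrow c\in[0,\infty).
\]
A fixed $\eta$ corresponds to $c=0$. We write $\uE_n$ for upper
expectations under the set of priors $\M_n$ used with sample size $n$.
The first result says for how long the conclusion of
\cite[Theorem~2]{Piatti2009} survives, for arbitrary sets of priors.

\begin{thm}\label{thm:delay}
Let $f$ be continuous and nonconstant, with set of maximizers $M$, and
let $D_f:=\sup_MD$.
\begin{enumerate}
\item If $c>D_f$, then $\uE_n(f\giv\s_n)\to f_{\max}$ almost surely,
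for every sequence $(\M_n)$ with $\uE_n(f)\geq f_{\max}-\eta_n$.
\item If $c<D_f$, then there is such a sequence for which
$\uE_n(f\giv\s_n)\to f(\vt^*)$ almost surely.
\end{enumerate}
\end{thm}

For the IDM we can describe the whole transition. For $y,z\in K$, let
$m(y,z):=|\supp y\setminus\supp z|$. For $z\in K\setminus\{\vt^*\}$,
define
\[
 c(z):=\max\Big\{\frac{D(z)-D(y)}{m(y,z)}:\ y\in K,\ D(y)<D(z)\Big\}
 \in(0,\infty].
\]
The point $y=\vt^*$ is always admissible, and the denominators are
positive by Lemma~\ref{lem:proj}.

\begin{thm}\label{thm:steps}
Let $\M_n:=\{\Dir(\sigma t):t\in\Theta,\ \min_jt_j\geq\eta_n\}$.
Suppose that $c$ differs from all the numbers $c(z)$, and put
$K_c:=\{\vt^*\}\cup\{z\in K\setminus\{\vt^*\}:c(z)<c\}$. Then almost
surely, for every continuous $f$,
\[
 \lim_{n\to\infty}\uE_n(f\giv\s_n)=\max_{z\in K_c}f(z).
\]
In particular, for fixed $\eta$ the restricted IDM is consistent.
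\end{thm}

In words, for small $\eta$ each spurious projection $z$ keeps its full
effect until the sample size reaches about $\log(1/\eta)/c(z)$, and
has no effect afterwards.

\begin{exmp}\label{ex:binary}\rm
Take the binary test with both error probabilities equal to $0.01$,
and a true prevalence of $0.3$. The set $K$ consists of $\vt^*$ and
the two vertices, and $c(z)=D(z)$ at each vertex. This is about $2.59$
for a wholly ill population and $0.79$ for a wholly healthy one. As
$\eta\to0$, the predictive interval for illness is close to $[0,1]$ up
to $n\approx0.39\log(1/\eta)$, then close to $[0,0.3]$ up to
$n\approx1.26\log(1/\eta)$, and then close to the point $0.3$.\eoe
\end{exmp}

\section{Conclusions}\label{sec:conclusions}

We have determined the imprecision that near-ignorance and
representation invariance force on inferences about a categorical
latent variable. Near-ignorance prevents the subject from discarding a
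vertex of the simplex unless the data contradict it logically.
Invariance extends this to every face, and the subject then retains
the best fitting point of each. In the long run these are the only
obstructions, since $\N_Z$ and the IDM attain the respective bounds.
Positivity of the likelihood is the extreme case in which nothing can
be contradicted.

Several questions are left open. Our limit theorems give no rates, and
Section~\ref{sec:relax} does not cover the critical values of $c$. We
have also assumed that the true chances are positive and that the
observational process is known and identifiable. It would be useful to
know which limits are unavoidable when the process has to be learned
together with the chances.

\appendix

\section{Technical preliminaries}\label{app:tech}

Let $\M^*$ be the closed convex hull of $\M$ in the compact space of
probability measures on $\Theta$, with the topology of weak
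convergence. For continuous $h$ we have
$\uE(h)=\max_{\mu\in\M^*}\mu(h)$. The point mass at $z$ is denoted by
$\delta_z$.

\begin{lem}\label{lem:closure}
Let $\M$ be a set of priors.
\begin{enumerate}
\item If $\mu\in\M^*$ and $\mu(L)>0$, then
$\uE(f\giv\s)\geq\mu(fL)/\mu(L)$ for all continuous $f$.
\item $\M$ is ignorant at $Z$ if and only if $\delta_z\in\M^*$ for all
$z\in Z$. It is a near-ignorance set if and only if this holds for all
vertices $z$.
\item If $\M$ is non-dogmatic, then some $\mu\in\M^*$ has support
$\Theta$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.}
1. Put $v:=\uE(f\giv\s)$. The inequality $p((f-v)L)\leq0$ holds on
$\M$, and is preserved by mixtures and weak limits.

2. If $\delta_z\in\M^*$, then $\uE(h)\geq h(z)$ for all continuous
$h$, which gives both ``if'' statements. Conversely, suppose that $z$
is the unique maximizer of $h$ and that $p_m(h)\to h_{\max}$. Then
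$p_m\to\delta_z$ by Markov's inequality. Apply this to
$h(\vt)=-\|\vt-z\|$, or to $h(\vt)=\vt_j$.

3. Choose $p_m\in\M$ giving positive mass to the $m$-th member of a
countable base of nonempty open sets, and take
$\mu=\sum_{m\geq1}2^{-m}p_m$.\qed

\begin{lem}\label{lem:faces}
Let $(\M_Y)$ satisfy (\ref{eq:rip}), let $\M=\M_\X$, and let
$A\subseteq\X$ be nonempty. Identify $\Theta(A)$ with $\Theta_A$. Then
$\M_A^*\subseteq\M^*$. If $\M$ is non-dogmatic, then $\M^*$ contains a
measure whose support is exactly $\Theta_A$.
\end{lem}

\noindent{\bf Proof.}
For a surjection $\rho:Y\to Y'$, the image of $\M_Y^*$ under
$\hat\rho$ is compact and convex. By (\ref{eq:rip}) it gives the same
upper expectations as $\M_{Y'}^*$. By the separation theorem,
\begin{equation}\label{eq:image}
 \hat\rho(\M_Y^*)=\M_{Y'}^*.
\end{equation}
For the first claim it suffices, by induction, to show that
$\M_Y^*\subseteq\M_{Y\cup\{b\}}^*$ for $b\notin Y$. Take
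$\mu\in\M_Y^*$, $a\in Y$ and $N\geq2$. Form $Y_N$ by splitting $a$
into $a_1,\ldots,a_N$, and let $\rho:Y_N\to Y$ pool these again. By
(\ref{eq:image}), $\mu$ is the image of some $\mu_N\in\M_{Y_N}^*$.
Choose $l$ with $\mu_N(\vt_{a_l})\leq1/N$.

Let $\rho':Y_N\to Y\cup\{b\}$ send $a_l$ to $b$ and agree with $\rho$
elsewhere. It is surjective, so the image $\mu_N'$ of $\mu_N$ under
$\hat\rho'$ lies in $\M_{Y\cup\{b\}}^*$. Giving $\hat\rho(\vt)$ a zero
coordinate at $b$, we have
$\|\hat\rho'(\vt)-\hat\rho(\vt)\|\leq2\vt_{a_l}$. Thus $\mu_N'$ and
$\mu$ have a coupling with mean distance at most $2/N$. Hence
$\mu_N'\to\mu$, and $\mu\in\M_{Y\cup\{b\}}^*$.

For the second claim, take a measure of full support in $\M^*$ and any
surjection $\rho:\X\to A$. As $\hat\rho$ is continuous and onto, the
image measure has support $\Theta_A$. It lies in
$\M_A^*\subseteq\M^*$.\qed

In the rest of this appendix the assumptions of
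Section~\ref{sec:long} hold.

\begin{lem}\label{lem:proj}
For irrefutable $A$, the function $D_A$ is lower semicontinuous, and
has a finite minimum attained at a unique point $\vt^A$. We have
$D=D_\X-D_\X(\vt^*)$ and $\vt^\X=\vt^*$. If $y,z\in K$ are distinct,
$\supp y\subseteq\supp z$ and $D(y)<\infty$, then $D(z)<D(y)$.
\end{lem}

\noindent{\bf Proof.}
The integrand of $D_A$ is nonnegative, so Fatou's lemma gives lower
semicontinuity. It is bounded when $\supp\vt=A$. Hence a finite
minimum exists. If $\vt\neq\vt'$, then
$\lambda_\vt\neq\lambda_{\vt'}$ on a set of positive $\nu$-measure,
and $\lambda_{\vt^*}>0$ on that set. So $D_A$ is strictly convex where
it is finite, and the minimizer is unique. The formula for $D$ is
immediate, and $D\geq0=D(\vt^*)$ by Jensen's inequality.

For irrefutable $B\subseteq A$ we have, on $\Theta_B$,
\begin{equation}\label{eq:shift}
 D_A=D_B+\E^*\log(\lambda_A/\lambda_B),
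\end{equation}
where both terms are nonnegative. Let $z=\vt^A$ and $B=\supp z$. Since
$D_A(z)<\infty$, the set $B$ is irrefutable and the constant in
(\ref{eq:shift}) is finite. Thus $z=\vt^B$. Now use (\ref{eq:shift})
with $\X$ in place of $A$. If $y\in\Theta_B$ and $D(y)<\infty$, the
constant is again finite, so $z$ is the unique minimizer of $D$ on
$\Theta_B$.\qed

We fix one event $\Omega$ of probability one, on which all later
arguments are deterministic. On $\Omega$ we require that
$\lambda_A(S_i)>0$ for all $i$ and all irrefutable $A$. We also
require that sample means converge to expectations for the following
countably many functions:
\begin{itemize}
\item the indicators of $\{\lambda_B=0\}$, for $B\subseteq\X$;
\item $\lambda_j/\lambda_u$ and, when it is integrable,
$\log(\lambda_A/\lambda_u)$, for rational $u\in[0,\infty)^k$ with
irrefutable support, $j\in\supp u$ and $A\supseteq\supp u$.
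\end{itemize}
Deleting finitely many initial terms of a sequence in $\Omega$ leaves
it in $\Omega$. Define
\[
 R_n^A(\vt):=\prod_{i=1}^n\frac{\lambda_\vt(S_i)}{\lambda_A(S_i)},
 \qquad R_n:=e^{nD_\X(\vt^*)}R_n^\X.
\]
These are positive multiples of the likelihood, and can replace it in
Bayes' rule. The next lemma is the classical argument of Wald
\cite{Wald1949} and Berk \cite{Berk1966}, in the form that we need.

\begin{lem}\label{lem:wald}
On $\Omega$, the following statements hold for irrefutable $A$ and
real $d$.
\begin{enumerate}
\item If $F\subseteq\Theta_A$ is closed and $d<\inf_FD_A$, then
$R_n^A\leq e^{-nd}$ on $F$ for all large $n$.
\item If $z\in\Theta_A$ and $d>D_A(z)$, then $z$ has a neighborhood
$V$ in $\Theta_A$ such that $R_n^A\geq e^{-nd}$ on $V$ for all large
$n$.
\item The posterior of any probability measure with support $\Theta_A$
converges weakly to $\delta_{\vt^A}$.
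\end{enumerate}
For $A=\X$, the first two statements also hold with $R_n$ and $D$ in
place of $R_n^A$ and $D_A$.
\end{lem}

\noindent{\bf Proof.}
We use the formulas for $D_A$ and $R_n^A$ also for vectors $u$ whose
sum is not one.

1. Let $z\in F$. By monotone convergence there is a rational $u$ with
support $A$ such that $u_j>z_j$ for $j\in A$ and $D_A(u)>d$. On the
neighborhood $\{\vt\in\Theta_A:\vt_j<u_j\text{ for }j\in A\}$ of $z$
we have $R_n^A\leq R_n^A(u)$, and $R_n^A(u)\leq e^{-nd}$ for large
$n$. Finitely many such neighborhoods cover $F$.

2. Take $0<\eps<d-D_A(z)$ and a rational $u$ with the same support as
$z$, such that $e^{-\eps}z_j<u_j<z_j$ on that support. Then
$D_A(u)<d$. On $V:=\{\vt\in\Theta_A:\vt_j>u_j\text{ for }j\in\supp z\}$
we have $R_n^A\geq R_n^A(u)\geq e^{-nd}$ for large $n$.

3. Let $\mu$ be the measure, and let $F\subseteq\Theta_A$ be closed
with $\vt^A\notin F$. By Lemma~\ref{lem:proj} we can choose
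$D_A(\vt^A)<d<d'<\inf_FD_A$. By the first two statements, the
posterior mass of $F$ is eventually at most $e^{-n(d'-d)}/\mu(V)$,
where $V$ is a fixed neighborhood of $\vt^A$.

The last sentence of the lemma follows from
$D=D_\X-D_\X(\vt^*)$.\qed

Let $\P_t$ and $\E_t$ refer to the prior $\Dir(\sigma t)$. The
preceding argument is not uniform in $t$, because the prior mass of
$V$ can be arbitrarily small. We get uniformity from the map
\[
 T_n(\vt)_j:=\frac1n\sum_{i=1}^n
 \frac{\vt_j\lambda_j(S_i)}{\lambda_\vt(S_i)},\qquad\vt\in\Theta^\circ,
\]
which is one step of the EM algorithm \cite{Dempster1977}. The two
conditional distributions used in the next proof are those of data
augmentation \cite{Tanner1987}.

\begin{lem}\label{lem:uniform}
For every possible dataset and every $t\in\Theta^\circ$,
\begin{equation}\label{eq:em}
 \E_t\big(\|\theta-T_n(\theta)\|\ \big|\ \s_n\big)
 \leq\frac2{\sqrt n}+\frac{2\sigma}n.
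\end{equation}
On $\Omega$, for every open $U\supseteq K$,
\begin{equation}\label{eq:uniform}
 \sup_{t\in\Theta^\circ}\P_t(\theta\notin U\giv\s_n)\longrightarrow0.
\end{equation}
\end{lem}

\noindent{\bf Proof.}
Consider the joint posterior of $\theta$ and $X_1,\ldots,X_n$, and let
$a$ be the vector of latent category counts. Given $\theta$ and the
data, the $X_i$ are independent, and $X_i=j$ with probability
$\theta_j\lambda_j(S_i)/\lambda_\theta(S_i)$. So $a/n$ has conditional
mean $T_n(\theta)$, and the variances of its coordinates add up to at
most $1/n$. Given the latent variables and the data, $\theta$ has law
$\Dir(a+\sigma t)$. Its variances add up to at most $1/(n+\sigma+1)$,
and its mean $(a+\sigma t)/(n+\sigma)$ is within $2\sigma/n$ of $a/n$.
The triangle and Cauchy--Schwarz inequalities give (\ref{eq:em}).

By Markov's inequality, (\ref{eq:uniform}) follows if there is a
$\gamma>0$ such that $\|\vt-T_n(\vt)\|\geq\gamma$ on
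$\Theta^\circ\setminus U$ for all large $n$. Suppose there is none. By
compactness, there are $n_m\to\infty$, points
$\vt^{(m)}\in\Theta^\circ$ and a point $z\notin U$ such that
\[
 \vt^{(m)}\to z,\qquad T_{n_m}(\vt^{(m)})\to z.
\]
Let $A:=\supp z$. Each observation with $\lambda_A(S_i)=0$ contributes
exactly $1/n$ to $\sum_{j\notin A}T_n(\vt)_j$. In the limit,
$\P^*(\lambda_A(S)=0)\leq\sum_{j\notin A}z_j=0$. Hence $A$ is
irrefutable.

Take a rational $u$ with support $A$ and $u_j<z_j$ for $j\in A$. For
large $m$ we have $\lambda_{\vt^{(m)}}\geq\lambda_u$. So, for
$j\in A$,
\[
 z_j=\lim_mT_{n_m}(\vt^{(m)})_j\leq z_j\,\E^*(\lambda_j/\lambda_u).
\]
Let $u\to z$. Since $\lambda_j/\lambda_u\leq1/u_j$, bounded
convergence gives $\E^*(\lambda_j/\lambda_z)\geq1$ for all $j\in A$.
But $\sum_{j\in A}z_j\E^*(\lambda_j/\lambda_z)=1$, so all these
expectations equal one. By Jensen's inequality, for every
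$\vt\in\Theta_A$,
\[
 D_A(z)-D_A(\vt)=\E^*\log(\lambda_\vt/\lambda_z)
 \leq\log\E^*(\lambda_\vt/\lambda_z)=0.
\]
Thus $z=\vt^A\in K\subseteq U$, a contradiction.\qed

The last lemma compares the posterior masses near two projections. For
$z\in\Theta$, put $\pi_z(t):=\prod_{j\in\supp z}t_j$. A similar cost
for each occupied category appears in Feng's large deviation results
for the Poisson--Dirichlet distribution with small parameter
\cite{Feng2009}.

\begin{lem}\label{lem:compare}
Let $y,z\in K$ with $D(y)<\infty$, and let $d<D(z)-D(y)$ be real. On
$\Omega$, there are an open neighborhood $U_z$ of $z$ and constants
$G$ and $n_0$ such that, for all $n\geq n_0$ and all
$t\in\Theta^\circ$,
\[
 \P_t(\theta\in U_z\giv\s_n)\leq G\,\frac{\pi_z(t)}{\pi_y(t)}\,e^{-nd}.
\]
\end{lem}

\noindent{\bf Proof.}
Choose reals $d_1<D(z)$ and $d_2>D(y)$ with $d_1-d_2=d$. By lower
semicontinuity and Lemma~\ref{lem:wald}, there are open neighborhoods
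$U_z$ of $z$ and $V$ of $y$ such that, for large $n$, we have
$R_n\leq e^{-nd_1}$ on $U_z$ and $R_n\geq e^{-nd_2}$ on $V$. The
posterior mass of $U_z$ is then at most $e^{-nd}\P_t(U_z)/\P_t(V)$. It
remains to bound the two prior masses.

Shrink $U_z$ so that $\prod_{j\in\supp z}\vt_j\geq b$ on it, for some
$b>0$. With $q:=|\supp z|$,
\[
 b\,\P_t(U_z)\leq\E_t\prod_{j\in\supp z}\theta_j
 =\frac{\sigma^q\,\pi_z(t)}{\sigma(\sigma+1)\cdots(\sigma+q-1)}
 \leq\pi_z(t).
\]
Next let $B:=\supp y$, fix $r\in B$, and use the coordinates $\vt_j$,
$j\neq r$. For a small $\delta\in(0,1)$, the set $V$ contains the box
defined by $0<\vt_j<\delta$ for $j\notin B$ and $|\vt_j-y_j|<\delta$
for $j\in B\setminus\{r\}$, and on this box $\vt_j\geq\delta$ for all
$j\in B$. The prior density is
\[
 \Gamma(\sigma)\prod_{j=1}^k
 \frac{\sigma t_j\,\vt_j^{\sigma t_j-1}}{\Gamma(1+\sigma t_j)}.
\]
The denominators are bounded above, uniformly in $t$. For $j\in B$,
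the numerator is at least $\sigma t_j\delta^\sigma$ on the box. For
$j\notin B$, its integral over $(0,\delta)$ is
$\delta^{\sigma t_j}\geq\delta^\sigma$. Hence
$\P_t(V)\geq b'\pi_y(t)$, with $b'>0$ independent of $t$.\qed

\section{Proofs of the main results}\label{app:proofs}

\noindent{\bf Proof of Theorem~\ref{thm:general}.}
Put $g:=f_{\max}-f$, so that
\[
 f_{\max}-\uE(f)=\inf_{p\in\M}p(g),\qquad
 f_{\max}-\uE(f\giv\s)=\inf_{p\in\M}\frac{p(gL)}{p(L)}.
\]
1. By compactness and continuity, $\ell(\delta)\to\ell(0)$ as
$\delta\downarrow0$. If $p(g)\leq\eta'<\delta$, then
$p(gL)\leq\eta'L^+$, and Markov's inequality gives
$p(L)\geq(1-\eta'/\delta)\ell(\delta)$. This is the concentration
argument of \cite{Piatti2009}, with the constants retained. Letting
$\eta'\downarrow\eta$ proves (\ref{eq:modulus}). Letting
$\eta\downarrow0$ and then $\delta\downarrow0$ gives
$\limsup\omega(\eta)/\eta\leq L^+/\ell(0)$.

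For the reverse inequality, choose $z\in M$ with $L(z)=\ell(0)$ and
any $y\notin M$. For $0<\eta'<\eta<g(y)$, put $w:=\eta'/g(y)$, and
approximate $(1-w)\delta_z+w\delta_y$ weakly by densities $p_m$.
Eventually $p_m(g)<\eta$, so the sets $\{p_m\}$ show that
\[
 \omega(\eta)\geq\frac{\eta'L(y)}{(1-w)\ell(0)+wL(y)}.
\]
Letting $\eta'\uparrow\eta$ and then $\eta\downarrow0$ gives
$\liminf\omega(\eta)/\eta\geq L(y)/\ell(0)$. Take the supremum over
$y$.

2. We put almost all the prior mass where the likelihood is very
small, a device familiar from the study of Bayesian brittleness
\cite{Owhadi2015}. Choose $z\in M$ with $L(z)=0$. Fix $\eps>0$ and a
density $r$ concentrated on $\{f<f_{\min}+\eps\}$. For $m\geq2$,
choose a density $q_m$ so concentrated near $z$ that $q_m(g)\leq1/m$
and $q_m(L)\leq\eps\,r(L)/m$. Let $\M$ consist of the densities
$p_m:=(1-1/m)q_m+r/m$. Then $p_m(g)\to0$, so $\uE(f)=f_{\max}$. The
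posterior of $p_m$ is a mixture of those of $q_m$ and $r$, with weight
at most $m\,q_m(L)/r(L)\leq\eps$ on the former. Hence
$\uE(f\giv\s)\leq f_{\min}+\eps+\eps(f_{\max}-f_{\min})$, and $\eps$
is arbitrary.\qed

\noindent{\bf Proof of Theorem~\ref{thm:face}.}
The first statement implies the second because the IDM is invariant.

Assume the second. Expanding the product $L$ shows that the posterior
of $\Dir(\sigma t)$ is a mixture of the laws $\Dir(a+\sigma t)$, where
$a$ ranges over the count vectors of the sequences in
$C(s_1)\times\cdots\times C(s_n)$. There are finitely many such
vectors. So there are one vector $a$ and a sequence
$t^{(m)}\to t\in\Theta$ along which the expectation of $f$ under
$\Dir(a+\sigma t^{(m)})$ tends to $f_{\max}$. Put
$A:=\supp(a+\sigma t)$. By convergence of moments, these laws tend
weakly to the Dirichlet law on $\Theta_A$ with parameters
$(a_j+\sigma t_j)_{j\in A}$, which is a point mass if $|A|=1$. Its
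support is $\Theta_A$, so $f=f_{\max}$ on $\Theta_A$. The set $A$
contains $\supp a$ and therefore meets each $C(s_i)$. By
(\ref{eq:support}), the third statement holds.

Assume the third, with face $\Theta_A$, and let $\M$ be invariant. By
(\ref{eq:support}), $L$ is positive on the relative interior of
$\Theta_A$. Any $\mu\in\M_A$ gives that relative interior probability
one, so $\mu(L)>0$. By Lemma~\ref{lem:faces}, $\mu\in\M^*$. By
Lemma~\ref{lem:closure},
$\uE(f\giv\s)\geq\mu(fL)/\mu(L)=f_{\max}$.\qed

\noindent{\bf Proof of Corollary~\ref{cor:predictive}.}
Apply Theorem~\ref{thm:face} to $f(\vt)=-\sum_{j\in B}\vt_j$ and to
$f(\vt)=-\prod_r\vt_{j_r}$. The first function is maximal on all of
$\Theta_A$ exactly when $A\subseteq\X\setminus B$. The second is
maximal on all of $\Theta_A$ exactly when
$A\subseteq\X\setminus\{j_r\}$ for some $r$. Now use
(\ref{eq:support}).\qed

In the remaining proofs we work on $\Omega$.

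\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
1. Let $A$ be irrefutable. By Lemma~\ref{lem:faces}, some
$\mu\in\M^*$ has support $\Theta_A$, and $\mu(R_n)>0$ by
(\ref{eq:support}). Lemmas~\ref{lem:closure} and~\ref{lem:wald} give
\[
 \uE(f\giv\s_n)\geq\frac{\mu(fR_n)}{\mu(R_n)}\longrightarrow f(\vt^A).
\]
Take the maximum over $A$.

2. The first statement applies to the IDM. For $\eps>0$, apply
(\ref{eq:uniform}) to $U:=\{f<\max_Kf+\eps\}$. As $f$ is bounded, we
get $\limsup\uE(f\giv\s_n)\leq\max_Kf+\eps$.\qed

\noindent{\bf Proof of Theorem~\ref{thm:free}.}
Write $q_{z,\eps}(\vt):=(\eps+\|\vt-z\|)^{-k}$, and normalize Lebesgue
measure so that $\Theta$ has volume one. We have
$q_{z,\eps}\geq3^{-k}$, so $\N_Z$ is non-dogmatic. The set
$z+\eps(\Theta-z)\subseteq\Theta$ has volume $\eps^{k-1}$, and
$q_{z,\eps}\geq(3\eps)^{-k}$ on it. So $\int q_{z,\eps}\to\infty$ as
$\eps\to0$, while $q_{z,\eps}$ stays bounded outside each neighborhood
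of $z$. Hence $p_{z,\eps}\to\delta_z$, and $\N_Z$ is ignorant at $Z$.

1. If $z\in Z$ is irrefutable, then $R_n(z)>0$, and
Lemma~\ref{lem:closure} gives $\uE(f\giv\s_n)\geq f(z)$ for all $n$.
Lemmas~\ref{lem:closure} and~\ref{lem:wald}, applied to a measure of
full support, give $\liminf\uE(f\giv\s_n)\geq f(\vt^*)$. The claim
follows by continuity of $f$.

2. As in the preceding proof, it suffices to show that the posterior
mass of any closed set $F$ disjoint from $H_Z$ tends to zero,
uniformly over $\N_Z$. Choose $N$ such that, for every refutable $A$,
at least $k$ of the first $N$ observations satisfy $\lambda_A(S_i)=0$.
We claim that, for some constant $G$,
\begin{equation}\label{eq:cancel}
 R_N(\vt)\,q_{z,\eps}(\vt)\leq G\qquad(\vt\in F,\ z\in Z,\ 0<\eps\leq1).
\end{equation}
For irrefutable $z$ this holds because $F$ is at positive distance
from $H_Z$. For refutable $z$, note that each factor
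$\lambda_\vt(S_i)/\lambda_\X(S_i)$ of $R_N^\X$ lies in $[0,1]$ and is
$1$-Lipschitz in $\vt$. At least $k$ factors vanish at $z$. So
$R_N^\X(\vt)\leq\|\vt-z\|^k$, which proves (\ref{eq:cancel}).

Write $R_n=R_NR'_{n-N}$, where $R'$ is formed from the observations
after the $N$-th. Since $\vt^*\notin F$, we can choose
$0<d<\inf_FD$. By Lemma~\ref{lem:wald}, for large $n$ we have
$R'_{n-N}\leq e^{-(n-N)d}$ on $F$, and $R_n\geq e^{-nd/2}$ on a fixed
neighborhood $V$ of $\vt^*$. Therefore
\[
 \frac{\int_FR_nq_{z,\eps}}{\int_\Theta R_nq_{z,\eps}}
 \leq\frac{G\,e^{-(n-N)d}}{3^{-k}\,{\rm vol}(V)\,e^{-nd/2}}
 \longrightarrow0,
\]
uniformly in $z$ and $\eps$.\qed

\noindent{\bf Proof of Corollary~\ref{cor:family}.}
Suppose that all maximizers of some $f\in\mathcal F$ are irrefutable.
Choose $\vt^*\in\Theta^\circ$ with $f(\vt^*)<f_{\max}$. The likelihood
is positive at all the maximizers for every $n$. By
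Theorem~\ref{thm:general}, any set that is vacuous for $f$ has
$\uE(f\giv\s_n)=f_{\max}$ for every $n$, and is not consistent. The
same argument applied to $-f$ deals with minimizers.

Conversely, assume the condition, and let $Z$ be the set of all
refutable points. It is a nonempty union of faces, hence closed, and
$H_Z=\{\vt^*\}$. By Theorem~\ref{thm:free}, $\N_Z$ is consistent and
is vacuous for all $f\in\mathcal F$.\qed

\noindent{\bf Proof of Corollary~\ref{cor:three}.}
Recognizing one category excludes the others, and $k\geq2$, so the
cases are exclusive and exhaustive. If $j$ cannot be excluded, then
the only maximizer of $\vt_j$ is irrefutable, and
Corollary~\ref{cor:family} applies. If every category can be excluded,
let $Z$ be the set of vertices. Then $H_Z=\{\vt^*\}$, so the symmetric
near-ignorance set $\N_Z$ is consistent. If $j$ cannot be recognized,
Corollary~\ref{cor:predictive} shows that every invariant set has
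$\lP(X_{n+1}=j\giv\s_n)=0$ for all $n$, almost surely. Finally, if
every category can be recognized, then every proper subset of $\X$ is
refutable. Thus $K=\{\vt^*\}$, and Theorem~\ref{thm:main}
applies.\qed

\noindent{\bf Proof of Theorem~\ref{thm:delay}.}
Put $g:=f_{\max}-f$.

1. Choose $d>D_f$ and $\eps>0$ with $d+\eps<c$. By
Lemma~\ref{lem:wald} and compactness of $M$, there is an open
$V\supseteq M$ such that, for large $n$, we have $R_n\geq e^{-nd}$ on
$V$ and $R_n\leq e^{n\eps}$ on $\Theta$. Choose $\delta>0$ with
$\{g\leq\delta\}\subseteq V$. By (\ref{eq:modulus}), for large $n$,
\[
 f_{\max}-\uE_n(f\giv\s_n)
 \leq\frac{\eta_n\,e^{n(d+\eps)}}{1-\eta_n/\delta}\longrightarrow0.
\]

2. Choose $z\in M$ and a real $d$ with $c<d<D(z)$, and a closed
neighborhood $F$ of $z$ with $\inf_FD>d$. Let $q_n$ be a density
concentrated on $F\cap\{g\leq\eta_n/2\}$, let $r$ be the uniform
density, and put $w_n:=\eta_n/(2+2g_{\max})$. Let $\M_n$ contain only
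$p_n:=(1-w_n)q_n+w_nr$. Then $p_n(g)\leq\eta_n$. By
Lemma~\ref{lem:wald}, for large $n$ we have $q_n(R_n)\leq e^{-nd}$ and
$w_nr(R_n)\geq e^{-n(c+d)/2}$. So the posterior weight of the
component $q_n$ tends to zero, while the posterior of $r$ tends to
$\delta_{\vt^*}$.\qed

\noindent{\bf Proof of Theorem~\ref{thm:steps}.}
Let $z\in K\setminus K_c$. Then $c(z)>c$, so there are $y\in K$ with
$D(y)<\infty$ and a real $d$ such that $c\,m(y,z)<d<D(z)-D(y)$. If
$\min_jt_j\geq\eta_n$, then $\pi_z(t)/\pi_y(t)\leq\eta_n^{-m(y,z)}$.
By Lemma~\ref{lem:compare}, some open neighborhood $U_z$ of $z$ has
posterior mass at most $G\eta_n^{-m(y,z)}e^{-nd}$, uniformly over
$\M_n$, and this bound tends to zero. Apply (\ref{eq:uniform}) to the
union of these neighborhoods and $\{f<\max_{K_c}f+\eps\}$, and let
$\eps\downarrow0$. We obtain
$\limsup\uE_n(f\giv\s_n)\leq\max_{K_c}f$.

Now let $y\in K_c$. Then $D(y)<\infty$, and we claim that
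\begin{equation}\label{eq:wins}
 D(z)-D(y)>-c\,m(z,y)\qquad\text{for all }z\in K\setminus\{y\}.
\end{equation}
This is clear if $D(z)>D(y)$. Otherwise $y\neq\vt^*$, so $c>c(y)>0$,
and $m(z,y)\geq1$ by Lemma~\ref{lem:proj}. The definition of $c(y)$
then gives $D(y)-D(z)\leq c(y)\,m(z,y)<c\,m(z,y)$, as claimed.

Define $t^{(n)}$ by giving the value $\eta_n$ to each coordinate
outside $\supp y$, and dividing the remaining mass equally over
$\supp y$. The latter coordinates are at least $1/k$. Hence
$\Dir(\sigma t^{(n)})\in\M_n$, and
\[
 \pi_z(t^{(n)})/\pi_y(t^{(n)})\leq k^k\eta_n^{m(z,y)}.
\]
For each $z\in K\setminus\{y\}$, apply Lemma~\ref{lem:compare} with
$d$ strictly between the two sides of (\ref{eq:wins}). It shows that,
under these priors, a neighborhood of $z$ has posterior mass tending
to zero. By (\ref{eq:uniform}), the posteriors converge weakly to
$\delta_y$. Thus $\liminf\uE_n(f\giv\s_n)\geq f(y)$ for each
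$y\in K_c$, which proves the limit. For fixed $\eta$ we have $c=0$ and
$K_0=\{\vt^*\}$.\qed

\end{document}
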